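\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\WPI}{\mathrm{WPI}}
\newcommand{\lazy}{\mathrm{lazy}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\qadj}{q_{\mathrm{adj}}}
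\newcommand{\PM}{P_{\mathrm M}}
\newcommand{\PR}{P_{\mathrm R}}
\newcommand{\PH}{P_{\mathrm H}}

\title{Sharp Mixing Times of Simulated Tempering with MALA\\ for Mixture Targets by Diffusion Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze simulated tempering with the Metropolis-adjusted Langevin algorithm (MALA) on a mixture of $K$ translates of a strongly log-concave density on $\R^d$ with condition number $\kappa$. From a warm start, $\tilde O(\kappa d^{3/2}\min\{K^2,\wmin^{-1}\})$ iterations suffice, where $\wmin$ is the smallest mixture weight. The mode displacement $D$ and the accuracy enter only through logarithms. For fixed components and weights, the previous bounds were $\tilde O(d^4+d^3D^2)$ for MALA and $\tilde O(d^2)$ for random-walk Metropolis. If half of the local moves are random-walk moves, our bound also holds for the relaxation time and for mixing from an explicit Gaussian start. A two-component example shows that no temperature ladder or choice of step sizes improves on $\kappa d^{3/2}$ by more than logarithmic factors. On the same example MALA is faster than random-walk Metropolis by a factor of about $\sqrt d$, which answers a question of Zhou (2025).
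\end{abstract}

\section{Introduction}

For a smooth, strongly log-concave target on $\R^d$ with condition number $\kappa$, gradients are known to speed up sampling. The Metropolis-adjusted Langevin algorithm (MALA) mixes from a warm start in about $\kappa\sqrt d$ steps \cite{chewi,wu}, compared with about $\kappa d$ for random-walk Metropolis (RWM) \cite{alpw}. Neither sampler crosses deep valleys, so on multimodal targets they serve as local moves inside a scheme such as simulated tempering \cite{marinari}. We ask whether the advantage of MALA survives there. Following \cite{ge,zhou}, we consider
\begin{equation}\label{eq:target}
\pi^*(x)\propto e^{-U(x)}=\sum_{j=1}^K w_je^{-f(x-\mu_j)},
\end{equation}
with $f$ being $L$-smooth and $m$-strongly convex. Write $\kappa=L/m$, $D=\max_j\|\mu_j\|$ and $\wmin=\min_jw_j$. Given a ladder $0<\beta_1\le\dots\le\beta_T=1$, simulated tempering moves on pairs $(i,x)$. Each iteration either updates $x$ with a local move for the density proportional to $e^{-\beta_iU}$, or attempts to change the level $i$.

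\subsection{Main Results}

The best bounds we know of for this problem are those of Zhou \cite[Theorem 4.1, Corollary 4.3 and Remark 4.4]{zhou}. The MALA bound there is roughly the square of the RWM bound and grows polynomially in $D$. That paper leaves open whether MALA can outperform RWM inside simulated tempering. We show that it can, and we identify its worst-case dependence on $d$ and $\kappa$; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Iteration counts for equally weighted levels, omitting logarithmic factors.}\label{tab}
\medskip
\begin{tabular}{llll}\hline
 & \bf Local move & \bf Start & \bf Iterations\\ \hline
Zhou \cite{zhou} & MALA & warm & $\lesssim\kappa^6d^3(d+mD^2)\,\wmin^{-4}$\\
Zhou \cite{zhou} & RWM & warm & $\lesssim\kappa^3d^2\,\wmin^{-2}$\\
Theorem~\ref{th:main} & MALA & warm & $\lesssim\kappa d^{3/2}\min\{K^2,\wmin^{-1}\}$\\
Theorem~\ref{th:hybrid} & MALA and RWM & Gaussian & $\lesssim\kappa d^{3/2}\min\{K^2,\wmin^{-1}\}$\\
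Theorem~\ref{th:lower} & any mixture of the two & warm & $\gtrsim\kappa d^{3/2}$ in the worst case\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{th:main} concerns the same algorithm and the same class of targets as the main theorem of \cite{zhou}. It uses a larger step size, of order $1/(L\sqrt d)$ up to logarithms, and it allows a ladder that is coarser by a factor of $\kappa$. Theorem~\ref{th:hybrid} removes the warm start by making half of the local moves RWM moves. It also gives a spectral gap, so that the step size need not depend on the accuracy. Theorem~\ref{th:lower} is a matching lower bound that holds for every ladder and for arbitrary level-dependent step sizes. On the same target, RWM moves alone need about $\kappa d^2$ iterations, which separates the two algorithms.

Among earlier results, Woodard, Schmidler and Huber \cite{woodard} and Garg, Balasubramanian and Zhou \cite{garg} obtained polynomial bounds for Gaussian mixtures. Ge, Lee and Risteski \cite{ge} treated \eqref{eq:target} with unadjusted Langevin moves, at a cost polynomial in the inverse accuracy. Recent work covers tempering in other settings \cite{rudzis,son} and mixtures without tempering \cite{qin-decomp}. We know of no earlier bound for simulated tempering on \eqref{eq:target} that is subquadratic in $d$.

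\subsection{Proof Overview}

Like \cite{ge,zhou}, we split the chain into its motion within components and its motion between them. As noted in \cite{zhou}, the chain attached to component $j$ is not a true MALA chain. It targets a power of $e^{-f(x-\mu_j)}$, but its proposal uses $\nabla U$. The resulting drift error can be of order $LD$, and the Hessian of $U$ can have negative eigenvalues of order $L^2D^2$.

Our main observation is that this error is small where the component has its mass. At inverse temperature $\beta$, it is sub-Gaussian on the scale $\sqrt{L/\beta}$, with no dependence on $d$, $D$ or $m$ (Lemma~\ref{lm:drift}). The reason is that two translates of a smooth convex function cannot both carry much mass where their gradients are far apart.

We then prove a weak Poincar\'e inequality for Langevin proposals with such a drift error (Theorem~\ref{th:compare}). Comparing MALA with the reversible Langevin diffusion through Girsanov's theorem is an idea of Chewi et al.\ \cite{chewi}. Qin \cite{qin-mala} combined it with the forward--backward decomposition of Lyons and Zheng \cite{lyons}, which we also use. Those papers bound rejection probabilities for the exact drift and then pass to conductance. We allow a biased drift and compare Dirichlet forms directly. A different transfer from diffusions to chains, based on a smoothing kernel, is given in \cite{andrieu-power}.

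Working with Dirichlet forms also avoids the squaring of the cost of temperature moves that arises from $s$-conductance in \cite{zhou}. Decompositions of weak or restricted Poincar\'e inequalities appear in \cite{atchade,garg,huang,qin-decomp}. Ours follows the usual paths through the hottest level, but gives component $j$ the tempered weight $w_j^\beta$. This lets us bound the mixing time in terms of $K$ alone, however small $\wmin$ is.

For the lower bound we use a test function that depends only on $x$, so that temperature moves do not affect it. To leave a mode, the chain must change the norm of a block of weakly confined coordinates by a constant factor. With step size $h$ this takes about $d/(mh)$ local moves. A second block carries the cosine perturbation of \cite{chewi} (see also \cite{lst,wu}), which rules out steps much larger than $1/(L\sqrt d)$.

\subsection{Structure of the Paper}

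Section~\ref{sec:general} contains the general tools, and Section~\ref{sec:setup} defines the tempering chains. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses what remains open. A standard estimate for RWM is derived in the appendix.

\section{General Results on Weak Poincar\'e Inequalities}\label{sec:general}

\subsection{Spectral Gap and Weak Poincar\'e Inequalities}

Let $P$ be a Markov kernel that is reversible with respect to $\Pi$. Its Dirichlet form and spectral gap are
\[
\cE_P(g)=\frac12\iint[g(x)-g(y)]^2\,\Pi(\dd x)P(x,\dd y),\qquad
\lambda(P)=\inf_{0<\Var_\Pi(g)<\infty}\frac{\cE_P(g)}{\Var_\Pi(g)}.
\]
If $P$ is a Metropolis--Hastings kernel with stationary density $\pi$ and proposal density $q$, then
\begin{equation}\label{eq:MH}
\cE_P(g)=\frac12\iint[g(x)-g(y)]^2\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}\,\dd x\,\dd y.
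\end{equation}
A distribution $\nu$ is $\eta$-warm if $\nu\le\eta\Pi$. We put $P_\lazy=(I+P)/2$ and, for $\epsilon\in(0,1)$,
\[
\tmix(P,\nu,\epsilon)=\min\{t\ge0:\|\nu P_\lazy^t-\Pi\|_\TV\le\epsilon\}.
\]

\begin{definition}
We say that $P$ satisfies $\WPI(A,s)$ if, for all bounded measurable $g$,
\[
\Var_\Pi(g)\le A\,\cE_P(g)+s\,\osc(g)^2,\qquad\text{where }\osc(g)=\sup g-\inf g.
\]
\end{definition}

Such inequalities and the following consequence are standard \cite{rockner,alpw-weak}.

\begin{lemma}\label{lm:mix}
Suppose $P$ satisfies $\WPI(A,s)$ with $A\ge1$ and $s\le(\epsilon/\eta)^2$. Then $\tmix(P,\nu,\epsilon)\le\lceil4A\log(\eta/\epsilon)\rceil$ for every $\eta$-warm $\nu$.
\end{lemma}

\begin{proof}
The density $u_t=\dd(\nu P_\lazy^t)/\dd\Pi=P_\lazy^tu_0$ takes values in $[0,\eta]$. Since the spectrum of $P_\lazy$ lies in $[0,1]$,
\begin{equation}\label{eq:decay}
\Pi(u_t^2)-\Pi(u_{t+1}^2)=\langle u_t,(I-P_\lazy^2)u_t\rangle_\Pi\ge\tfrac12\cE_P(u_t).
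\end{equation}
Hence $\Var_\Pi(u_{t+1})-s\eta^2\le(1-\frac1{2A})(\Var_\Pi(u_t)-s\eta^2)$, and so $\Var_\Pi(u_t)\le s\eta^2+\eta^2e^{-t/(2A)}$. At the stated time this is at most $2\epsilon^2$. The TV distance is at most $\frac12\Var_\Pi(u_t)^{1/2}$.
\end{proof}

\subsection{Comparing Metropolis--Hastings Chains with the Langevin Diffusion}

\begin{theorem}\label{th:compare}
Let $\pi\propto e^{-V}$ on $\R^d$, where $V$ is $L$-smooth and $m$-strongly convex. Let $b\colon\R^d\to\R^d$ be measurable and satisfy
\begin{equation}\label{eq:bias}
\int\exp\left(\frac{\|b(x)-\nabla V(x)\|^2}{8L}\right)\pi(x)\,\dd x\le M.
\end{equation}
Let $\ell\ge1$ and $0<h\le[64L(\sqrt{d\ell}+\ell^2)]^{-1}$. Let $P$ be the Metropolis--Hastings kernel with stationary density $\pi$ and proposal $N(x-hb(x),2hI_d)$. Then for all bounded measurable $g$,
\[
\Var_\pi(g)\le\frac6{mh}\left\{\cE_P(g)+Me^{-\ell}\osc(g)^2\right\}.
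\]
\end{theorem}

\begin{proof}
Let $\sP$ be the law on $C([0,h];\R^d)$ of the stationary, reversible diffusion
\[
\dd X_t=-\nabla V(X_t)\,\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim\pi.
\]
Let $\sQ$ be the law obtained when the drift is replaced by $-b(X_0)$. Under $\sQ$, the pair $(X_0,X_h)$ has density $H(x,y)=\pi(x)q(x,y)$, where $q$ is the proposal density. Given $X_0$, both drifts are globally Lipschitz. By Girsanov's theorem the two laws are therefore equivalent, and under $\sP$,
\[
\log\frac{\dd\sP}{\dd\sQ}=N_h+\frac12\langle N\rangle_h,\qquad
N_t=\frac1{\sqrt2}\int_0^t\{b(X_0)-\nabla V(X_s)\}^\top\dd B_s.
\]
Since $\nabla V$ is $L$-Lipschitz,
\begin{equation}\label{eq:qv}
\langle N\rangle_h\le h\|b(X_0)-\nabla V(X_0)\|^2+L^2\int_0^h\|X_t-X_0\|^2\,\dd t.
\end{equation}

We first control the increments. Fix $t\in(0,h]$ and let $Y_\pm=\pm(X_t-X_0)+\int_0^t\nabla V(X_s)\,\dd s$. Then $Y_+=\sqrt2B_t$. Reversing time on $[0,t]$ turns $Y_+$ into $Y_-$, so $Y_-$ has the same law. Since $X_t-X_0=(Y_+-Y_-)/2$, convexity gives
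\[
\sE_\sP\,e^{\|X_t-X_0\|^2/(8h)}\le\sE\,e^{\|B_t\|^2/(4t)}=2^{d/2}.
\]
Jensen's inequality in $t$ then yields $\sE_\sP\exp\{(8h^2)^{-1}\int_0^h\|X_t-X_0\|^2\dd t\}\le e^d$. Apply Markov's inequality to this bound and to \eqref{eq:bias}. By \eqref{eq:qv} and the condition on $h$, outside an event of probability $(M+1)e^{-\ell}$ we have
\[
\langle N\rangle_h\le8hL\ell+8h^2L^2(d+\ell)\le\frac1{8\ell}+\frac1{8\ell}=\frac1{4\ell}.
\]
The exponential martingale inequality gives
\[
\sP\left(N_h>\tfrac78,\ \langle N\rangle_h\le\tfrac1{4\ell}\right)\le e^{-2\ell(7/8)^2}\le e^{-\ell}.
\]
As $M\ge1$, it follows that $\sP(\dd\sP/\dd\sQ>e)\le3Me^{-\ell}$. So for every bounded measurable $\psi\ge0$,
\begin{equation}\label{eq:transfer}
\sE_\sP\,\psi(X_0,X_h)\le e\iint\psi(x,y)H(x,y)\,\dd x\,\dd y+3Me^{-\ell}\sup\psi.
\end{equation}

Let $\chi(x,y)$ equal $1$, $1/2$ or $0$ according as $H(x,y)$ is less than, equal to or greater than $H(y,x)$. Then $\chi(x,y)+\chi(y,x)=1$. Take $\psi(x,y)=\chi(x,y)[g(x)-g(y)]^2$. By \eqref{eq:MH}, the double integral in \eqref{eq:transfer} equals $\cE_P(g)$. Since $(X_0,X_h)$ is exchangeable under $\sP$, the left side equals
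\[
\tfrac12\sE_\sP[g(X_0)-g(X_h)]^2\ge(1-e^{-mh})\Var_\pi(g)\ge\tfrac12mh\,\Var_\pi(g).
\]
Here we used that the diffusion has spectral gap at least $m$ \cite{bgl} and that $mh\le1$. The claim follows because $e\le3$.
\end{proof}

\subsection{From a Weak Inequality to a Spectral Gap}

The oscillation term can be removed if the chain leaves small sets quickly. The proof combines a truncation argument in the spirit of \cite{rockner} with the spectral profile method \cite{goel}.

\begin{lemma}\label{lm:upgrade}
Let $A,B,R\ge1$ and $v_0\in(0,1]$. Suppose that $P$ satisfies $\WPI(A,v_0/32)$, and that
\begin{equation}\label{eq:profile}
\cE_P(g)\ge\frac1B\min\left\{1,\frac{\log(v_0/v)}R\right\}\Pi(g^2)
\end{equation}
whenever $0\le g\in L^2(\Pi)$ and $\Pi(g>0)\le v\le v_0/2$. Then $\lambda(P)^{-1}\le4A+6BR$. Moreover, there is a universal constant $c'$ such that, for every $\eta$-warm $\nu$,
\[
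\tmix(P,\nu,\epsilon)\le4B\log\eta+c'(A+BR)\log\frac{2R}{v_0\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $g$ have mean zero and variance one, and put $z=\sqrt{2/v_0}$. Let $g_0$ be $g$ clipped to $[-z,z]$, and let $g_1=|g-g_0|$. Both are $1$-Lipschitz functions of $g$, so their Dirichlet forms are at most $\cE_P(g)$. Also $\osc(g_0)^2\le8/v_0$ and $\Pi(g_1>0)\le v_0/2$. Hence
\[
1\le2\Var_\Pi(g_0)+2\Pi(g_1^2)\le2A\,\cE_P(g)+\frac12+\frac{2BR}{\log2}\,\cE_P(g),
\]
which proves the bound on the gap.

Let $I_t=\Pi(u_t^2)$, with $u_t$ as in \eqref{eq:decay}. This sequence is nonincreasing and $I_0\le\eta$. Suppose $I_t\ge16/v_0^2$, and put $g=(u_t-I_t/4)_+$ and $v=4/I_t$. Then $\Pi(g>0)\le v\le v_0/2$ and $v_0/v\ge\sqrt{I_t}$. Since $g^2\ge u_t^2-u_tI_t/2$, we also have $\Pi(g^2)\ge I_t/2$. By \eqref{eq:decay}, \eqref{eq:profile} and $\cE_P(u_t)\ge\cE_P(g)$,
\[
\log I_{t+1}\le\log I_t-\frac1{4B}\min\left\{1,\frac{\log I_t}{2R}\right\}.
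\]
Thus $I_t\le16/v_0^2$ after at most $4B\log\eta+8BR\log(2R)+2$ steps. After $t'$ further steps, the TV distance is at most $(2/v_0)e^{-t'\lambda(P)/2}$.
\end{proof}

\section{Setup for the Analysis of Simulated Tempering}\label{sec:setup}

\subsection{Target Distribution}

\begin{assumption}\label{ass}
In \eqref{eq:target}, the weights $w_j$ are positive and sum to one. The function $f$ is twice differentiable with $mI_d\preceq\nabla^2f\preceq LI_d$ for some $m>0$, and $\min f=f(0)=0$.
\end{assumption}

We write $[n]=\{1,\dots,n\}$ and $f_j(x)=f(x-\mu_j)$. By \cite[Theorem 2.1.5]{nesterov}, for all $y,z\in\R^d$,
\begin{equation}\label{eq:midpoint}
\frac{\|\nabla f(y)-\nabla f(z)\|^2}{8L}\le\frac{f(y)+f(z)}2-f\left(\frac{y+z}2\right)\le\frac{L\|y-z\|^2}8.
\end{equation}
Let $r_1,\dots,r_T$ be positive level weights that sum to one. Put $\rmin=\min_ir_i$ and $\tilde r=\min_{i,k}r_i/r_k$. The stationary distribution $\Pi$ of simulated tempering has the following density on $[T]\times\R^d$:
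\[
\pi^*(i,x)=\frac{r_i}{Z_i}e^{-\beta_iU(x)},\qquad Z_i=\int e^{-\beta_iU(x)}\,\dd x.
\]

\subsection{Proposal Schemes and Transition Kernels}

With probability $\alpha\in(0,1)$, the chain keeps $x$ and proposes a level from a transition matrix $q$. As in \cite{zhou}, we assume $q(i,i+1)=q(i+1,i)=\qadj>0$. With probability $1-\alpha$, it keeps $i$ and proposes a position from one of
\[
\text{RWM: }N(x,\,2h\beta_i^{-1}I_d),\qquad\text{MALA: }N(x-h\nabla U(x),\,2h\beta_i^{-1}I_d).
\]
Every proposal is subject to the Metropolis--Hastings correction for $\Pi$. Let $\PM$ be the kernel with the MALA proposal, whose step size is specified below. Let $\PR$ be the kernel with the RWM proposal and $h=1/(Ld)$. The hybrid kernel is $\PH=(\PM+\PR)/2$.

For a function $g$ on $[T]\times\R^d$, write $g_i=g(i,\cdot)$. With $q_i$ denoting the position proposal density, define
\begin{align*}
\cL_i&=\frac12\iint[g_i(x)-g_i(y)]^2\min\{\pi^*(i,x)q_i(x,y),\pi^*(i,y)q_i(y,x)\}\,\dd x\,\dd y,\\
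\cT_i&=\int[g_i(x)-g_{i+1}(x)]^2\min\{\pi^*(i,x),\pi^*(i+1,x)\}\,\dd x.
\end{align*}
Put $\cL=\sum_{i\le T}\cL_i$, $\cT=\sum_{i<T}\cT_i$ and $\tau=\min\{1-\alpha,\alpha\qadj\}$. For $P\in\{\PM,\PR\}$,
\begin{equation}\label{eq:dirichlet}
\cE_P(g)\ge(1-\alpha)\cL+\alpha\qadj\cT\ge\tau(\cL+\cT).
\end{equation}

\subsection{Tempered Components and Their Weights}

Define
\[
C_i=\int e^{-\beta_if(x)}\,\dd x,\qquad\pi_{i,j}=\frac{e^{-\beta_if_j}}{C_i},\qquad a_i=\frac{Z_i}{C_i},\qquad\theta_{i,j}=\frac{r_iw_j^{\beta_i}}{a_i}.
\]
The functions $\omega_j=w_je^{U-f_j}$ are positive and sum to one. Let $p_{i,j}=\int\omega_j(x)\pi^*(i,x)\,\dd x$, so that $\sum_jp_{i,j}=r_i$. The weights enter our bounds through
\begin{equation}\label{eq:Gamma}
\Gamma=\min\left\{\frac1{\tilde r\,\wmin},\ K\max_{k\le i}\frac{r_ia_k}{r_ka_i}\right\}.
\end{equation}

\begin{lemma}\label{lm:weights}
For all $i\in[T]$ and $j\in[K]$, the following hold.
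\begin{enumerate}
\item[(i)] $\omega_j(x)\pi^*(i,x)\le\theta_{i,j}\pi_{i,j}(x)\le\pi^*(i,x)$ for all $x$.
\item[(ii)] $1\le a_i\le K^{1-\beta_i}$ and $r_i\wmin\le\theta_{i,j}$. Also $p_{i,j}\le\theta_{i,j}\le r_iw_j^{\beta_i}$.
\item[(iii)] $\sum_{j'}p_{i,j'}/\theta_{k,j'}\le\Gamma$ for every $k\le i$.
\item[(iv)] $K\le\Gamma\le\tilde r^{-1}\min\{K^2,\wmin^{-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the identity $\theta_{i,j}\pi_{i,j}(x)=\omega_j(x)^{\beta_i}\pi^*(i,x)$. For $\beta\le1$, the map $z\mapsto z^\beta$ is concave and subadditive, so
\[
\sum_jw_je^{-\beta f_j}\le e^{-\beta U}\le\sum_jw_j^\beta e^{-\beta f_j}.
\]
Integration gives $1\le a_i\le\sum_jw_j^{\beta_i}\le K^{1-\beta_i}$. The rest of (ii) follows from $K\le1/\wmin$ and from integrating (i).

By (ii), the sum in (iii) is at most $r_i/(r_k\wmin)$. It is also at most
\[
\sum_j\frac{\theta_{i,j}}{\theta_{k,j}}=\frac{r_ia_k}{r_ka_i}\sum_jw_j^{\beta_i-\beta_k}\le K\,\frac{r_ia_k}{r_ka_i}.
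\]
Finally, both terms in \eqref{eq:Gamma} are at least $K$, and $a_k/a_i\le K$. This gives (iv).
\end{proof}

\section{Mixing Time Bounds for Simulated Tempering}\label{sec:upper}

\subsection{Main Results and Proof Outline}

Throughout this section, Assumption~\ref{ass} holds and the ladder satisfies
\begin{equation}\label{eq:ladder}
4LD^2\beta_1\le1,\qquad\frac{\beta_{i+1}}{\beta_i}\le1+\frac1{\sqrt d}\quad\text{for }i<T.
\end{equation}
One such ladder is
\begin{equation}\label{eq:geometric}
\beta_i=(1+d^{-1/2})^{i-T},\qquad T=1+\lceil(\sqrt d+1)\log(4LD^2+e)\rceil.
\end{equation}
For $\ell\ge1$, define
\[
h_\ell=\frac1{64L(\sqrt{d\ell}+\ell^2)},\qquad A_\ell=\frac{2^{14}\,\Gamma\kappa T^2(\sqrt{d\ell}+\ell^2)}\tau.
\]

\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1)$, $\eta\ge1$ and $\ell\ge4\log(2^8KT\kappa d\eta/\epsilon)$. Let $\PM$ use the step size $h_\ell$. Then, for every $\eta$-warm $\nu$,
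\[
\tmix(\PM,\nu,\epsilon)\le\left\lceil\frac{2^{16}\,\Gamma\kappa T^2(\sqrt{d\ell}+\ell^2)}\tau\log\frac\eta\epsilon\right\rceil.
\]
\end{theorem}

\begin{proof}
Section~\ref{sec:overlap} shows that neighboring components overlap, and Section~\ref{sec:local} bounds the variance within each component. Proposition~\ref{prop:wpi} combines these estimates. Applied with $\zeta=\epsilon/\eta$, it shows that $\PM$ satisfies $\WPI(A_\ell,(\epsilon/\eta)^2)$. The claim follows from Lemma~\ref{lm:mix}.
\end{proof}

\begin{theorem}\label{th:hybrid}
Let $v_0=\rmin\wmin$ and $\ell\ge4\log(2^{11}KT\kappa d/v_0)$. Let the MALA moves of $\PH$ use the step size $h_\ell$, and put $\Lambda=A_\ell+K\kappa d/\tau$. There is a universal constant $c'$ such that $\lambda(\PH)^{-1}\le c'\Lambda$ and, for every $\eta$-warm $\nu$ and $\epsilon\in(0,1)$,
\[
\tmix(\PH,\nu,\epsilon)\le c'\left(\frac K\tau\log\eta+\Lambda\log\frac{2\kappa d}{v_0\epsilon}\right).
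\]
For the initial distribution with $i=1$ and $x\sim N(0,(2L\beta_1)^{-1}I_d)$, one may take $\eta=2K(2\kappa)^{d/2}/r_1$.
\end{theorem}

\begin{proof}
We have $\cE_{\PH}=(\cE_{\PM}+\cE_{\PR})/2$. Proposition~\ref{prop:wpi} with $\zeta=v_0/8$ shows that $\PH$ satisfies $\WPI(2A_\ell,v_0/32)$. By Lemma~\ref{lm:small}, it satisfies \eqref{eq:profile} with $R=\kappa d$ and with $B$ a universal multiple of $K/\tau$. Lemma~\ref{lm:upgrade} gives both bounds.

For the last claim, note that $U(x)\le\max_jf_j(x)\le L\|x\|^2+LD^2$ and $Z_1\le KC_1\le K(2\pi/(m\beta_1))^{d/2}$. Therefore
\[
\frac{(L\beta_1/\pi)^{d/2}e^{-L\beta_1\|x\|^2}}{\pi^*(1,x)}\le\frac K{r_1}(2\kappa)^{d/2}e^{\beta_1LD^2}\le\frac{2K}{r_1}(2\kappa)^{d/2}.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:order}
Take the ladder \eqref{eq:geometric} and the smallest permitted $\ell$, and suppose that $\tau$ and $\tilde r$ are bounded away from zero. The bound of Theorem~\ref{th:main} becomes
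\[
O\left(\min\{K^2,\wmin^{-1}\}\,\kappa\,\big(d^{3/2}\ell^{1/2}+d\ell^2\big)\log^2(LD^2+e)\,\log\frac{2\eta}\epsilon\right).
\]
As $\epsilon\to0$ with all else fixed, this grows like $\log^3\epsilon^{-1}$, one power more than in \cite[Theorem 4.1]{zhou}. The bound of Theorem~\ref{th:hybrid} is linear in $\log\epsilon^{-1}$ and has the same polynomial factors, although its logarithms also involve $\wmin$. The Gaussian start adds only $\tilde O(Kd)$ iterations. If the level weights are instead chosen so that $r_i\propto a_i$, then $\Gamma=K$.
\end{remark}

\subsection{Overlap between Components}\label{sec:overlap}

The first estimate below uses the log-concavity argument familiar from simulated annealing \cite{kalai}. The second is taken from \cite{zhou}.

\begin{lemma}\label{lm:overlap}
Let $(\pi,\pi')$ be either $(\pi_{i,j},\pi_{i+1,j})$ or $(\pi_{1,j},\pi_{1,j'})$. For bounded measurable $g$ and $g'$,
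\[
[\pi(g)-\pi'(g')]^2\le6\left\{\Var_\pi(g)+\Var_{\pi'}(g')+\int(g-g')^2\min\{\pi,\pi'\}\,\dd x\right\}.
\]
\end{lemma}

\begin{proof}
We first show that $H=\int\sqrt{\pi\pi'}\,\dd x$ satisfies $H^2\ge3/4$. The map $(y,\beta)\mapsto\beta f(y/\beta)$ is jointly convex for $\beta>0$. By Pr\'ekopa's theorem, $\beta^d\int e^{-\beta f}\dd x=\int e^{-\beta f(y/\beta)}\dd y$ is log-concave in $\beta$. For the first pair, this gives
\[
H^2=\frac{\left(\int e^{-(\beta_i+\beta_{i+1})f/2}\,\dd x\right)^2}{C_iC_{i+1}}\ge\left(\frac{4\beta_i\beta_{i+1}}{(\beta_i+\beta_{i+1})^2}\right)^d\ge\left(1-\frac1{4d}\right)^d\ge\frac34.
\]
For the second pair, the upper bound in \eqref{eq:midpoint} gives $H^2\ge e^{-\beta_1L\|\mu_j-\mu_{j'}\|^2/4}\ge e^{-1/4}\ge3/4$.

The TV distance is at most $\sqrt{1-H^2}$, so $\int\min\{\pi,\pi'\}\,\dd x\ge1/2$. To finish, integrate
\[
[\pi(g)-\pi'(g')]^2\le3[g-\pi(g)]^2+3[g'-\pi'(g')]^2+3(g-g')^2
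\]
against $\min\{\pi,\pi'\}$.
\end{proof}

\subsection{Local Moves within a Component}\label{sec:local}

The next lemma is what allows the step size to be free of polynomial factors in $D$.

\begin{lemma}\label{lm:drift}
For every $i\in[T]$ and $j\in[K]$,
\[
\int\exp\left(\frac{\beta_i\|\nabla U(x)-\nabla f_j(x)\|^2}{8L}\right)\pi_{i,j}(x)\,\dd x\le Kw_j^{-\beta_i/2}.
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_i$ and $G_k=\|\nabla f_k-\nabla f_j\|^2/(8L)$. Since $\nabla U=\sum_k\omega_k\nabla f_k$, Jensen's inequality bounds the exponential in the statement by $\sum_k\omega_ke^{\beta G_k}$. We have both $\omega_k\le1$ and $\omega_k\le w_j^{-1}e^{f_j-f_k}$. Hence $\omega_k\le(w_j^{-1}e^{f_j-f_k})^{\beta/2}$, and
\begin{align*}
\omega_k(x)e^{\beta G_k(x)}e^{-\beta f_j(x)}
&\le w_j^{-\beta/2}\exp\left\{-\beta\left(\frac{f_j(x)+f_k(x)}2-G_k(x)\right)\right\}\\
&\le w_j^{-\beta/2}\exp\left\{-\beta f\left(x-\frac{\mu_j+\mu_k}2\right)\right\}.
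\end{align*}
The second step is the lower bound in \eqref{eq:midpoint}. The last expression integrates to $w_j^{-\beta/2}C_i$. Summing over $k$ and dividing by $C_i$ proves the claim.
\end{proof}

\begin{lemma}\label{lm:local}
Consider $\PM$ with step size $h=h_\ell$, where $\ell\ge1$. If $\osc(g)\le1$, then
\[
\Var_{\pi_{i,j}}(g_i)\le B_{i,j}:=\frac6{mh}\left(\frac{\cL_i}{\theta_{i,j}}+Kw_j^{-\beta_i}e^{-\ell}\right).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:compare} with $V=\beta_if_j$ and $b=\beta_i\nabla U$, replacing $(m,L,h)$ by $(\beta_im,\beta_iL,h/\beta_i)$. This leaves $mh$ and $Lh$ unchanged, and the proposal is exactly the MALA proposal at level $i$. By Lemma~\ref{lm:drift}, we may take $M=Kw_j^{-\beta_i}$. By \eqref{eq:MH} and Lemma~\ref{lm:weights}(i), the Dirichlet form in that theorem is at most $\cL_i/\theta_{i,j}$.
\end{proof}

For the hybrid chain we also need to know how fast RWM leaves small sets.

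\begin{lemma}\label{lm:small}
Let $v_0=\rmin\wmin$. There is a universal $c>0$ such that, if $0\le g\in L^2(\Pi)$ and $\Pi(g>0)\le v\le v_0/2$, then
\[
\cE_{\PR}(g)\ge\frac{c\tau}K\min\left\{1,\frac{\log(v_0/v)}{\kappa d}\right\}\Pi(g^2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:weights}, the set $\{g_i>0\}$ has $\pi_{i,j}$-probability at most $v/\theta_{i,j}\le v/v_0\le1/2$. Let $\varrho=c\min\{1,\log(v_0/v)/(\kappa d)\}$, with $c$ from Lemma~\ref{lm:rwm}. That lemma, together with \eqref{eq:MH} and Lemma~\ref{lm:weights}(i), gives $\varrho\,\theta_{i,j}\pi_{i,j}(g_i^2)\le\cL_i$. Summing over $i$ and $j$,
\[
\varrho\,\Pi(g^2)\le\varrho\sum_{i,j}\theta_{i,j}\pi_{i,j}(g_i^2)\le K\cL\le\frac K\tau\,\cE_{\PR}(g).\qedhere
\]
\end{proof}

\subsection{Decomposition of the Variance}

\begin{proposition}\label{prop:wpi}
Let $\zeta\in(0,1]$ and $\ell\ge4\log(2^8KT\kappa d/\zeta)$. Then $\PM$ with step size $h=h_\ell$ satisfies $\WPI(A_\ell,\zeta^2)$.
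\end{proposition}

\begin{proof}
By homogeneity, assume $\osc(g)=1$. Put $\bar g_{i,j}=\pi_{i,j}(g_i)$. Choose $j_0$ with the largest weight $w_{j_0}$, and let $\bar g=\bar g_{1,j_0}$. Using $\sum_j\omega_j=1$ and Lemmas~\ref{lm:weights}(i) and~\ref{lm:local},
\begin{equation}\label{eq:split}
\Var_\Pi(g)\le\sum_{i,j}\int(g_i-\bar g)^2\,\omega_j\,\pi^*(i,x)\,\dd x\le2\sum_{i,j}\theta_{i,j}B_{i,j}+2\sum_{i,j}p_{i,j}(\bar g_{i,j}-\bar g)^2.
\end{equation}
Since $\theta_{i,j}\le r_iw_j^{\beta_i}$ and $K\le\Gamma$, the first sum on the right satisfies
\begin{equation}\label{eq:first}
\sum_{i,j}\theta_{i,j}B_{i,j}\le\frac6{mh}\left(\Gamma\cL+K^2e^{-\ell}\right).
\end{equation}

For the second sum, follow the path $(i,j)\to(i-1,j)\to\dots\to(1,j)\to(1,j_0)$, which has at most $T$ edges. By Lemma~\ref{lm:weights}(i),
\[
\int(g_k-g_{k+1})^2\min\{\pi_{k,j},\pi_{k+1,j}\}\,\dd x\le\cT_k\left(\frac1{\theta_{k,j}}+\frac1{\theta_{k+1,j}}\right).
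\]
As a function of $j$, the quantity $B_{1,j}$ is proportional to $w_j^{-\beta_1}$, so $B_{1,j_0}\le B_{1,j}$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:overlap} now give
\[
(\bar g_{i,j}-\bar g)^2\le6T\left\{3\sum_{k\le i}B_{k,j}+\sum_{k<i}\cT_k\left(\frac1{\theta_{k,j}}+\frac1{\theta_{k+1,j}}\right)\right\}.
\]
For $k\le i$, Lemma~\ref{lm:weights} gives $\sum_jp_{i,j}/\theta_{k,j}\le\Gamma$ and $p_{i,j}w_j^{-\beta_k}\le r_i$. Multiplying by $p_{i,j}$ and summing over $j$, we obtain
\[
\sum_jp_{i,j}(\bar g_{i,j}-\bar g)^2\le6T\left\{\frac{18}{mh}\left(\Gamma\cL+TK^2r_ie^{-\ell}\right)+2\Gamma\cT\right\}.
\]
Sum over $i$ and substitute the result and \eqref{eq:first} into \eqref{eq:split}. Since $mh\le1$,
\[
\Var_\Pi(g)\le\frac{228\,T^2}{mh}\left\{\Gamma(\cL+\cT)+K^2e^{-\ell}\right\}.
\]
We have $1/(mh)=64\kappa(\sqrt{d\ell}+\ell^2)$, so by \eqref{eq:dirichlet} the first term is at most $A_\ell\,\cE_{\PM}(g)$. For the second, use $1/(mh)\le128\kappa\sqrt d\,\ell^2$ and $\ell^2e^{-\ell/2}\le16/e^2$. These bound it by $2^{16}K^2T^2\kappa\sqrt d\,e^{-\ell/2}\le\zeta^2$.
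\end{proof}

\section{Lower Bounds for Every Temperature Ladder}\label{sec:lower}

We now show that the order $\kappa d^{3/2}$ cannot be improved by tuning. Fix $a\ge1$. Call a simulated tempering kernel \emph{admissible} if $r_T\ge d^{-a}$ and its local move at each level is a mixture of Metropolis--Hastings kernels with RWM or MALA proposals. The mixing distribution over proposal types and step sizes may depend on the level, but not on $x$. The ladder, the other level weights, $\alpha$ and $q$ are arbitrary.

\begin{theorem}\label{th:lower}
There are $c,c',d_0>0$, depending only on $a$, with the following property. For all $d\ge d_0$ and $\kappa\in[3,d^a]$, there is a target satisfying Assumption~\ref{ass}, with $K=2$, $w_1=w_2=1/2$, $L/m=\kappa$ and $LD^2\le c'\kappa\log d$, on which every admissible kernel $P$ satisfies
\[
\lambda(P)^{-1}\ge c\,t_*\qquad\text{and}\qquad\tmix(P,\nu,1/4)\ge c\,t_*
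\]
for some $(4/r_T)$-warm $\nu$. Here $t_*=\kappa d^{3/2}/\log^5d$. If all local moves of $P$ are RWM moves, one may take $t_*=\kappa d^2/\log^4d$.
\end{theorem}

On this target, Theorem~\ref{th:main} with the ladder \eqref{eq:geometric} and $r_i=1/T$ gives mixing in $\tilde O(\kappa d^{3/2})$ iterations from every polynomially warm start. So the upper bound is attained, and MALA beats every admissible RWM scheme by a factor of $\sqrt d$, up to logarithms.

In the rest of this section, $d$ is large and implied constants depend only on $a$. We assume $d=2n+1$. For even $d$, add one coordinate with potential $mz^2/2$, which plays no role in the proof. Set
\[
\ell=(2a+2)\log d,\qquad L=3,\qquad m=\frac3\kappa,\qquad D^2=\frac{32\ell}m,\qquad\gamma=\left(\frac{3200\,\ell}n\right)^{1/4}.
\]
Write $x=(x_0,u,v)\in\R\times\R^n\times\R^n$, take $\mu_1=-\mu_2=(D,0,0)$, and let
\[
f(x)=\frac m2\left(x_0^2+\|u\|^2\right)+\sum_{k=1}^n\phi(v_k),\qquad\phi(z)=z^2+\gamma^2\left(1-\cos\frac z\gamma\right).
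\]
Since $m\le1\le\phi''\le3$, Assumption~\ref{ass} holds. Under $\pi_\beta\propto e^{-\beta U}$ all coordinates are independent, and $\beta m\|u\|^2\sim\chi_n^2$. Define
\[
\xi(x)=\log\left(m\|u\|^2/n\right).
\]
We call a set \emph{negligible} if its measure is $O(e^{-\ell})$. The next lemma shows that accepted moves change $\xi$ slowly, except where $\xi\ge1$.

\begin{lemma}\label{lm:slow}
Let $\beta\in(0,1]$ and $h>0$. Let $q_\beta$ be the RWM or MALA proposal density at inverse temperature $\beta$ with step size $h$, and define
\[
W(\dd x,\dd y)=\min\{\pi_\beta(x)q_\beta(x,y),\pi_\beta(y)q_\beta(y,x)\}\,\dd x\,\dd y.
\]
Put $h_*=\gamma^2\log(40/\gamma^2)$ for MALA and $h_*=8\ell/n$ for RWM. Uniformly in $\beta$ and $h$, every pair $(x,y)$ outside a $W$-negligible set satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\xi(x)\ge1$ and $\xi(y)\ge1$;
\item[(b)] $x_0y_0>0$ and $|\xi(x)-\xi(y)|\le\Delta$, where $\Delta=O(\sqrt{mh_*\ell/n})$.
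\end{enumerate}
\end{lemma}

\begin{proof}
The measure $W$ is symmetric and its density is at most $\pi_\beta(x)q_\beta(x,y)$. In particular, both of its marginals are at most $\pi_\beta$.

\emph{Case 1: $\beta\le1/4$.} Since $\log4>1$, concentration of $\chi_n^2$ shows that $\{\xi<1\}$ is $\pi_\beta$-negligible. This gives (a).

\emph{Case 2: $\beta>1/4$ and $h\ge h_*$.} We show that the total mass of $W$ is negligible. Consider MALA first. The law of $v_k$ under $\pi_\beta$ is that of $G\sim N(0,1/(2\beta))$ tilted by $e^{\beta\gamma^2\cos(G/\gamma)}$. The Gaussian characteristic function is positive, so $\sE\cos(G/\gamma)\ge0$ and $\sE\cos^2(G/\gamma)\ge1/2$. Using $|e^z-1-z|\le z^2$ for $|z|\le1$, and $\gamma=o(1)$, we find
\[
\sE_{\pi_\beta}\cos(v_k/\gamma)\ge e^{-\gamma^2}\left(\gamma^2/8-\gamma^4\right)\ge\gamma^2/10.
\]
On the other hand, given any $x$, the proposed coordinates $v'_k$ are independent Gaussians with variance at least $2h$. Whatever their means,
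\[
|\sE\cos(v'_k/\gamma)|\le e^{-h/\gamma^2}\le\gamma^2/40.
\]
Let $S=\{x:n^{-1}\sum_k\cos(v_k/\gamma)\ge\gamma^2/20\}$. By Hoeffding's inequality, both $\pi_\beta(S^c)$ and $\sup_x\int_Sq_\beta(x,y)\,\dd y$ are at most $e^{-n\gamma^4/3200}=e^{-\ell}$. Splitting according to whether $y\in S$ shows that $W$ has mass at most $2e^{-\ell}$.

For RWM, let $z\sim N(0,2h\beta^{-1}I_d)$ be the increment and $z_v$ its last $n$ coordinates. By the product structure and $\phi''\ge1$, the mass of $W$ is at most
\[
\sE\int\sqrt{\pi_\beta(x)\pi_\beta(x+z)}\,\dd x\le\sE\,e^{-\beta\|z_v\|^2/8}=(1+h/2)^{-n/2}\le e^{-\ell}.
\]

\emph{Case 3: $\beta>1/4$ and $h<h_*$.} Put $\rho=mh=o(1)$. Draw $x\sim\pi_\beta$ and a proposal $y=(y_0,u',v')$. For independent standard Gaussian vectors $Z$ and $Z'$,
\[
\sqrt{\beta m}\,u=Z,\qquad\sqrt{\beta m}\,u'=(1-\sigma\rho)Z+\sqrt{2\rho}\,Z',
\]
where $\sigma=1$ for MALA and $\sigma=0$ for RWM. In both cases,
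\[
\beta m\|u'\|^2\ge\|Z\|^2-2\rho\left(\|Z\|^2-\|Z'\|^2\right)-2\sqrt{2\rho}\,|Z^\top Z'|.
\]
By Bernstein's inequality, $\|Z\|^2-n$, $\|Z'\|^2-n$ and $Z^\top Z'$ are all $O(\sqrt{n\ell})$ outside a negligible event. Hence $\{\xi(y)<\xi(x)-\Delta\}$ is $W$-negligible. By the symmetry of $W$, so is $\{\xi(x)<\xi(y)-\Delta\}$.

It remains to consider the sign of $x_0$. Its density is proportional to a function lying between $e^{-\beta m(|x_0|-D)^2/2}$ and twice that value. Since $\beta mD^2/8\ge\ell$, we have $D/2\le|x_0|\le3D/2$ outside a negligible event. The drift in this coordinate is then at most $\rho(|x_0|+D)=o(D)$. Outside another negligible event, the noise is at most $\sqrt{2h/\beta}\sqrt{2\ell}\le\sqrt{\rho/2}\,D=o(D)$. Thus $x_0y_0>0$, and (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $E_z=\{x:x_0>0,\ \xi(x)\le z\}$ and $F(z)=\Pi([T]\times E_z)$. By symmetry, $F\le1/2$. The level $\beta_T=1$ alone gives $F(1/4)\ge r_T/4$. Divide $[1/4,3/4]$ into $\lceil\log(2/r_T)/\log(10/9)\rceil$ intervals of equal length $\delta$, so that $\delta^{-1}=O(\log d)$. One of these intervals, say $[z,z+\delta]$, satisfies $F(z)\ge0.9F(z+\delta)$, since otherwise $F(3/4)>1/2$. Put $M=F(z+\delta)$ and
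\[
g(i,x)=\mathbf 1_{\{x_0>0\}}\min\left\{1,\frac{(z+\delta-\xi(x))_+}\delta\right\}.
\]
Then
\begin{equation}\label{eq:g}
\max\{0.9M,\,r_T/4\}\le\Pi(g^2)\le\Pi(g)\le M\le1/2.
\end{equation}

Temperature moves do not change $g$. For a local move, $g$ vanishes at both endpoints in case (a) of Lemma~\ref{lm:slow}. In case (b), $g$ changes by at most $\Delta/\delta$, and it changes only if an endpoint lies in $E_{z+\delta}$. Such pairs have $W$-mass at most $2\pi_\beta(E_{z+\delta})$. Averaging over levels and local kernels gives
\[
\cE_P(g)\le M\Delta^2/\delta^2+O(e^{-\ell}),
\]
where $\Delta$ is the larger value among the proposal types in use. Since $e^{-\ell}/M\le4d^{-a-2}\le4/(\kappa d^2)$,
\[
\frac{\cE_P(g)}M=O\left(\frac{h_*\log^3d}{\kappa d}+\frac1{\kappa d^2}\right)=O(1/t_*).
\]
The last step uses $h_*=O(d^{-1/2}\log^{3/2}d)$ in general and $h_*=O(d^{-1}\log d)$ for RWM. By \eqref{eq:g}, $\Var_\Pi(g)\ge0.4M$, which proves the bound on $\lambda(P)$.

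Let $\nu$ have density $g/\Pi(g)$ with respect to $\Pi$. By \eqref{eq:g}, it is $(4/r_T)$-warm. The spectral theorem and the inequality $s^t\ge1-t(1-s)$ on $[0,1]$ give $\langle g,P_\lazy^tg\rangle_\Pi\ge\Pi(g^2)-t\,\cE_P(g)/2$. As $0\le g\le1$,
\[
\|\nu P_\lazy^t-\Pi\|_\TV\ge\frac{\langle g,P_\lazy^tg\rangle_\Pi}{\Pi(g)}-\Pi(g)\ge0.4-\frac{t\,\cE_P(g)}M.
\]
For a small enough $c$, this exceeds $1/4$ whenever $t\le c\,t_*$.
\end{proof}

\section{Discussion}\label{sec:disc}

The exponent $3/2$ has two sources. The temperature performs a random walk over about $\sqrt d$ levels, which takes about $d$ steps. For each of these steps to be effective, the position must equilibrate, which takes about $\kappa\sqrt d$ MALA moves. Theorem~\ref{th:lower} shows that the two costs multiply in the worst case. It does not cover Hamiltonian moves, or proposals that change the temperature and the position together, and these may do better.

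We do not claim that the factor $\Gamma$ or the logarithmic factors are optimal. As in \cite{zhou}, our bounds concern the joint chain on levels and positions, with the level weights taken as given. They do not include the cost of estimating normalizing constants. Finally, our guarantee from a Gaussian start relies on RWM moves to leave very small sets. We do not know whether MALA moves alone achieve the same bound from that start.

\appendix

\section{Small-Set Estimate for Random-Walk Metropolis}

The following consequence of \cite{alpw} is needed only for Theorem~\ref{th:hybrid}.

\begin{lemma}\label{lm:rwm}
Let $\pi\propto e^{-V}$ on $\R^d$, where $V$ is $L$-smooth and $m$-strongly convex. Let $P$ be the RWM kernel with proposal $Q(x,\cdot)=N(x,\sigma^2I_d)$ and $\sigma^2=2/(Ld)$. There is a universal $c>0$ such that, if $0\le g\in L^2(\pi)$ and $\pi(g>0)\le v\le1/2$, then
\[
\cE_P(g)\ge c\min\left\{1,\frac{\log(1/v)}{\kappa d}\right\}\pi(g^2).
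\]
\end{lemma}

\begin{proof}
For an increment $z\sim N(0,\sigma^2I_d)$, the event $\{\nabla V(x)^\top z\le0\}$ has probability at least $1/2$ and is independent of $\|z\|$. By smoothness, the acceptance probability at every $x$ is thus at least $\frac12\sE e^{-L\|z\|^2/2}\ge\alpha_0:=1/(2e)$. It is shown in \cite{alpw} (see Section 1.1 there) that
\[
\|P(x,\cdot)-P(y,\cdot)\|_\TV\le\|Q(x,\cdot)-Q(y,\cdot)\|_\TV+1-\alpha_0.
\]
By Pinsker's inequality, the right side is at most $1-\varepsilon$ whenever $\|x-y\|\le\delta$, where $\varepsilon=\alpha_0/2$ and $\delta=\alpha_0\sigma$. Under this condition, \cite[Corollary 16]{alpw} states that
\[
\Phi(v):=\inf_{0<\pi(S)\le v}\frac{\int_SP(x,S^c)\pi(x)\,\dd x}{\pi(S)}\ge\frac\varepsilon4\min\left\{1,\frac{\delta\,I(v/2)}v\right\}.
\]
Here $I$ is any positive, continuous, concave minorant of the isoperimetric profile of $\pi$ that is symmetric about $1/2$. By \cite{bakry-ledoux}, we may take $I$ to be $\sqrt m$ times the standard Gaussian profile. The latter is at least a universal multiple of $p\sqrt{\log(1/p)}$ at each $p\le1/2$. Hence $\Phi(v)^2$ is at least a universal multiple of $\min\{1,\log(1/v)/(\kappa d)\}$.

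Finally, integrating over the level sets of $g^2$ and applying the Cauchy--Schwarz inequality gives
\[
\Phi(v)\,\pi(g^2)\le\frac12\iint|g(x)^2-g(y)^2|\,\pi(x)P(x,\dd y)\,\dd x\le\sqrt{2\,\cE_P(g)\,\pi(g^2)}.
\]
Thus $\cE_P(g)\ge\frac12\Phi(v)^2\pi(g^2)$, which proves the claim.
\end{proof}

\end{document}
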